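# Every pure state can be verified with a size-independent number of Clifford circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thrifty shadow estimation saves experimental effort by running a few measurement circuits many times. For random Clifford circuits the saving depends on the nonstabilizerness of the target, and the guarantee covers an input that is fixed before the circuits are drawn. We prove that every $n$-qubit pure state has a list of $O(\log(1/\varepsilon))$ Clifford circuits whose statistics determine the infidelity of *every* input, up to a constant factor and an additive error $\varepsilon$. The bound is independent of $n$ and of the target. Verification then takes $O(\varepsilon^{-2})$ independent copies, with no ancillas, feedforward, or non-Clifford gates. The circuits must depend on the target, since any list that does not needs more than $n$ of them. The proof exploits stabilizer structure and nonstabilizerness separately, and joins the two through the polynomial inverse theorem for the stabilizer 2-Rényi entropy. The result is an existence theorem: its constants are very large, and we give no efficient algorithm for finding the circuits or processing their outcomes.

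*Introduction.*—To certify a quantum device, one must decide whether its output is close to a prescribed pure state. Shadow estimation with random Clifford circuits does so with a number of copies independent of the system size [1]. However, it calls for a new circuit in every run, and changing circuits often costs much more than repeating one. Thrifty shadow estimation therefore reuses each circuit [2, 3].

Chen and Zhu [4] found that the benefit of reuse is governed by the stabilizer 2-Rényi entropy (2-SRE) of the target [5]: the variance caused by the choice of circuit decays exponentially with this entropy. They also noted that stabilizer states, for which reuse gains nothing, are easy to verify by other means. The two extremes are thus economical for opposite reasons. This raises the question of whether all states between them are economical too.

We study the strongest form of this question, in which one list of circuits is compiled once and must be sound against all inputs, including those prepared with knowledge of the list. Variance bounds do not give such a guarantee. At fixed accuracy, truncation and matrix concentration give it with $O(n)$ random Clifford circuits, the factor $n$ being the logarithm of the dimension (compare Refs. [6, 7]). Conversely, any $n$ stabilizer bases fail to distinguish some pair of orthogonal states [8].

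Other approaches relax one of the requirements. A constant number of Haar random bases suffices for pure-state metrology [9], but such bases have no efficient circuits. Tests of conditional states certify almost all targets [10], even when all but a few qubits are measured in just two bases [11, 12]. Adaptive single-qubit measurements certify every target [13], but they are not Clifford measurements and their bases depend on earlier outcomes.

Here we show that the factor $n$ can be removed for every pure target, using Clifford circuits alone. No assumption is made on the entanglement, circuit complexity, or 2-SRE of the target.

*Setup.*—Let $d=2^n$ and let $\mathrm{Cl}_n$ be the $n$-qubit Clifford group. The target is a unit vector $\phi$, and we write $\Phi=\phi\phi^\dagger$ and $\Phi^\perp=1-\Phi$. The infidelity of a state $\rho$ is $\operatorname{tr}(\Phi^\perp\rho)$. Unmarked norms are Euclidean or operator norms, and logarithms have base 2. The letter $C$ denotes an absolute constant that may change from line to line.

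An observable $H$ is *measurable with $K$ circuits at cost $c$* if
$$
H=\sum_{i=1}^K U_i^\dagger A_iU_i,\qquad \sum_{i=1}^K\|A_i\|\le c, \tag{1}
$$
where $U_i\in\mathrm{Cl}_n$ and each $A_i$ is real and diagonal in the computational basis. To measure it, choose $i$ with probability proportional to $\|A_i\|$, apply $U_i$, and read out all qubits. The corresponding entry of $A_i$, divided by that probability, is an unbiased estimator of $\operatorname{tr}(H\rho)$ with magnitude at most $c$.

We label the Hermitian Pauli operators $P_v$ by $v\in\mathbb F_2^{2n}$. The characteristic function of an operator $O$ is $\Xi_O(v)=\operatorname{tr}(OP_v)$, and $\Xi_u$ abbreviates $\Xi_{uu^\dagger}$. The 2-SRE of a unit vector $u$ is
$$
M_2(u)=-\log\Big(\frac1d\sum_v\Xi_u(v)^4\Big)\le n .
$$
Each Lagrangian subspace $L\le\mathbb F_2^{2n}$ defines a stabilizer basis $\mathcal B_L$, the joint eigenbasis of its Pauli operators. For $S\subseteq\mathcal B_L$, let $Q_S$ be the projector onto the span of $S$.

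*Verification with a fixed list of circuits.*—Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose $\phi$ is any $n$-qubit pure state and $0<\varepsilon\le1/2$. Then there is an observable $H$, measurable with at most $C\log(1/\varepsilon)$ circuits at cost $C$, such that*
$$
\Phi^\perp-\varepsilon\ \le\ H\ \le\ C\,\Phi^\perp+\varepsilon. \tag{2}
$$

Since Eq. (2) is an operator inequality, it covers all inputs at once. It also says that every pure state is an approximate ground state of a gapped, bounded, generally nonlocal Hamiltonian whose Pauli terms fall into $O(\log(1/\varepsilon))$ commuting families.

**Corollary 1.** *Suppose $\phi$ is any pure state and $0<\varepsilon,\delta\le1/2$. There is a test that uses $O(\log(1/\varepsilon))$ fixed Clifford circuits, depending only on $\phi$ and $\varepsilon$, and $O(\varepsilon^{-2}\log(1/\delta))$ independent copies of the input. With probability at least $1-\delta$, it rejects any input of infidelity at least $\varepsilon$ and accepts any input of infidelity at most $\varepsilon/C$.*

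This copy count has the same order as in standard Clifford shadow estimation [1]. The next proposition, a probabilistic form of the lower bound in Ref. [8], shows that the circuits cannot be chosen without regard to the target.

**Proposition 1.** *Fix $K\ge1$ Clifford circuits and draw a uniformly random stabilizer state $\phi$. With probability greater than $1-K/n$, some state orthogonal to $\phi$ has the same outcome distribution as $\phi$ for every circuit. The same holds for a fixed stabilizer state and uniformly random circuits.*

*Conditional tests.*—The construction starts from tests of the type used in Refs. [10, 11]. For $1\le k\le n$ and $y\in\{0,1\}^{n-k}$, let $\Pi_y=|y\rangle\langle y|\otimes1$. Given a unit vector $\psi$, let $\psi_y$ be the normalization of $\Pi_y\psi$, with $\psi_y=|y,0\cdots0\rangle$ if that vector vanishes. Define
$$
G_k(\psi)=\sum_y\psi_y\psi_y^\dagger,\qquad G_k^U=U^\dagger G_k(U\phi)U .
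$$
The projector $G_k^U$ checks the conditional state of the last $k$ qubits after $U$ has been applied and the other qubits have been measured. In particular, $G_n^U=\Phi$.

We say that *level $k$ is reached with parameters $(K,R,\delta)$*, where $K,R\ge1$, if for each $U\in\mathrm{Cl}_n$ there is an observable $H_U$, measurable with $K$ circuits at cost $K$, such that
$$
1-G_k^U\le H_U\le R,\qquad \mathbb E_U\,\phi^\dagger H_U\phi\le\delta. \tag{3}
$$
Here and below $U$ is uniformly distributed. Expanding $1-G_k(U\phi)$ in Pauli operators on the last $k$ qubits shows that level $k$ is reached with parameters $(4^k,1,0)$. The task is to go from a constant level to a high one in boundedly many steps.

For a step $(k,k')$ with $k<k'\le n$, divide the qubits into a first, middle, and last register, of sizes $n-k'$, $k'-k$, and $k$. Put
$$
N=2^k,\qquad D=2^{k'-k},\qquad T=d/N .
$$
Let $h$ be the Hadamard transform on the middle register, and let $\Pi'_y=h\Pi_yh$. As in Ref. [11], we compare conditional tests in two complementary bases. For an operator $O$, define the $T\times T$ matrices
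$$
\Gamma(O)_{yy'}=T\operatorname{tr}(\Pi_y\Pi'_{y'}O),\qquad \Gamma^\circ(O)=(1-J)\Gamma(O)(1-J),
$$
where $J$ averages a function of $y$ over the middle register. Besides the operator norm, we use the cut norm
$$
\|E\|_\square=\frac1T\max_{\|s\|_\infty,\|s'\|_\infty\le1}|s^\dagger Es'|\le\|E\| .
$$
Call $O$ *$(\lambda,\delta)$-small* for the step if, for every $U$, one can write
$$
\Gamma^\circ(UOU^\dagger)=\Gamma_1+\Gamma_2,\qquad\|\Gamma_1\|\le\lambda,\qquad\mathbb E_U\|\Gamma_2\|_\square\le\delta. \tag{4}
$$

**Proposition 2.** *Suppose level $k$ is reached with parameters $(K,R,\delta)$, and $\Phi$ is $(1/2,\delta')$-small for the step $(k,k')$. Then level $k'$ is reached with parameters*
$$
\Big(CK,\ CR,\ C\delta+C\sqrt{\delta'+2^{-k/2}}\Big).
$$

The overhead is a constant factor however long the step is.

*Connection with nonstabilizerness.*—Fix $\eta=10^{-6}$. Let $\Delta=\Delta(\phi)$ be the least nonnegative integer for which some stabilizer basis has a subset $S$ with
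$$
|S|\le2^\Delta,\qquad\|Q_S\phi\|\ge\eta. \tag{5}
$$
Thus $\Delta\le n$, and $\Delta=0$ for stabilizer states. The central fact is that this measure of nonstabilizerness bounds from below the level that can be reached.

**Theorem 2.** *There are absolute constants $j_0,k_{\min}$ and a universal function $\delta(k)\to0$ with the following property. For every $n$-qubit pure state $\phi$ and every $k_0$ with $k_{\min}\le k_0\le n$, there are levels*
$$
k_0<k_1<\dots<k_j\le n,\qquad j\le j_0,\qquad k_j\ge\min\{n,2\Delta\},
$$
*such that $\Phi$ is $(1/2,\delta(k_0))$-small for every step $(k_{i-1},k_i)$.*

At level $2\Delta$, the states orthogonal to $\phi$ that pass a typical conditional test have almost no weight on the set $S$ in Eq. (5). A measurement in the basis containing $S$ then exposes them. So a large $\Delta$ lets the conditional tests go far, and a small $\Delta$ makes it unnecessary for them to do so.

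To prove Theorem 2, we split $\phi$ into pieces that are sparse in various stabilizer bases, plus a remainder with small stabilizer overlaps. The polynomial inverse theorem [14–16], a consequence of the polynomial Freiman–Ruzsa theorem [17], shows that the remainder is negligible or has a large 2-SRE. In the second case its conditional states behave like Gaussian vectors. The sparse pieces contribute a graph with an approximately treelike structure, and their selection rule suppresses all cross terms. These estimates apply across any range of scales that carries little weight, and boundedly many such ranges suffice.

*Summary.*—Every pure state can be verified, against all inputs and at the copy complexity of Clifford shadow estimation, by a target-dependent list of Clifford circuits whose length is independent of the system size. The two regimes identified in Ref. [4] therefore extend to cover all states. Our constants are far too large for direct use. It remains open whether they can be made practical, whether the factor $\log(1/\varepsilon)$ is needed, and whether a size-independent list can estimate the fidelity itself to any prescribed additive error.

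---

The appendices prove all statements in the main text. Whenever a step $(k,k')$ is under discussion, $o(1)$ denotes a quantity bounded by a universal nonincreasing function of $k$ that tends to zero. In particular, it is uniform in $n$, $k'$, and the states involved.

## Appendix A: Preliminaries

### 1. Known results

We use Witt's extension theorem for symplectic spaces, the fact that $\mathrm{Cl}_n$ is a unitary 3-design [18], and the following four results.

**Inverse theorem** [14–16]. There is an absolute constant $C_0$ such that every unit vector $u$ has squared overlap at least $2^{-C_0(M_2(u)+1)}$ with some stabilizer state.

**Grothendieck factorization** [19]. For every complex $T\times T$ matrix $E$, there are nonnegative weights $p_y$ and $p'_y$, each with average at most $2\|E\|_\square$, such that
$$
|c^\dagger Ec'|^2\le\Big(\sum_yp_y|c_y|^2\Big)\Big(\sum_yp'_y|c'_y|^2\Big)\qquad\text{for all }c,c'.
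$$

**Clifford commutant** [20]. Let $\Sigma_t$ be the set of $t$-dimensional subspaces $\mathcal T\le\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and whose elements $(x,y)$ have Hamming weights $|x|\equiv|y|\pmod 4$. Then $|\Sigma_t|\le2^{t^2}$. Put $r(\mathcal T)=\sum_{(x,y)\in\mathcal T}|x\rangle\langle y|$. For $n\ge t-1$, the operators $r(\mathcal T)^{\otimes n}$ form a basis of the commutant of $\{U^{\otimes t}:U\in\mathrm{Cl}_n\}$. They include the permutations of the $t$ copies, and their Gram matrix has entries $d^{\dim(\mathcal T\cap\mathcal T')}$.

**Gaussian matrix series** [21]. For $D\times D$ matrices $A_i$, independent standard complex Gaussians $g_i$, and $p\ge1$,
$$
\Big(\mathbb E\Big\|\sum_ig_iA_i\Big\|^{2p}\Big)^{1/2p}\le C\sqrt{p+\log D}\,\max\Big\{\Big\|\sum_iA_iA_i^\dagger\Big\|,\Big\|\sum_iA_i^\dagger A_i\Big\|\Big\}^{1/2}. \tag{A1}
$$

### 2. Basic properties of smallness

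For $s,s'\in\mathbb C^T$, put $\hat s=\sum_ys_y\Pi_y$ and $\hat s'=\sum_ys'_y\Pi'_y$. Then
$$
s^\dagger\Gamma(O)s'/T=\operatorname{tr}(\hat s^\dagger\hat s'O). \tag{A2}
$$
Hence $\|\Gamma(O)\|_\square$ is at most the trace norm $\|O\|_1$. Multiplying by $1-J$ on both sides increases the cut norm by a factor of at most 4. Three consequences will be used without comment.

- The parameters $(\lambda,\delta)$ add under sums and scale under scalar multiplication.
- Smallness is preserved by taking adjoints, because $\Gamma(O^\dagger)=\Gamma(hOh)^\dagger$ and $hU$ is uniform.
- If $\|\Gamma^\circ(UOU^\dagger)\|\le\lambda$ except with probability $p$, then $O$ is $(\lambda,4p\|O\|_1)$-small.

The *flattening* of a unit vector $\psi$ is $\tilde\psi=T^{-1/2}\sum_y\psi_y$. If $\psi=Uu$ for a fixed unit vector $u$, the 2-design property gives
$$
\mathbb E\|\psi-\tilde\psi\|^2\le\mathbb E\,T\sum_y\big(\|\Pi_y\psi\|^2-T^{-1}\big)^2=\frac{T(N+1)}{d+1}-1\le\frac1N. \tag{A3}
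$$
The same bound holds for flattening with respect to the projectors $\Pi'_y$.

**Lemma 1.** *For unit vectors $u,u'$, the operator $u'u^\dagger$ is $(1,8N^{-1/2})$-small.*

*Proof.* Let $\tilde\psi$ be the flattening of $Uu$ with respect to $\Pi_y$, and $\tilde\psi'$ that of $Uu'$ with respect to $\Pi'_y$. Then $\Gamma(\tilde\psi'\tilde\psi^\dagger)=W^\dagger W'$, where $W$ and $W'$ are the isometries with columns $\psi_y$ and $\psi'_y$. By Eq. (A3), the difference $Uu'u^\dagger U^\dagger-\tilde\psi'\tilde\psi^\dagger$ has expected trace norm at most $2N^{-1/2}$. ∎

**Lemma 2.** *If $k'\le3k/2$, then every pure state $\Phi$ is $(0,N^{-1/4})$-small.*

*Proof.* Let $z$ denote a value of the first register. If $\|s\|_\infty\le1$, then for each $z$ the function $(1-J)s$ has mean zero and mean square at most 1 on the middle register. Expand it in characters, and do the same for $s'$. With $\psi=U\phi$, Eq. (A2) and the Cauchy–Schwarz inequality give
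$$
\|\Gamma^\circ(\psi\psi^\dagger)\|_\square\le\sum_z\Big(\sum_{a,a'\ne0}\big|\psi^\dagger(|z\rangle\langle z|\otimes Z^aX^{a'}\otimes1)\psi\big|^2\Big)^{1/2}.
$$
Each operator here is traceless, so each squared term has expectation $2^{k'}/[d(d+1)]$. The right side therefore has expectation at most $2^{n-k'}D\,2^{k'/2}/d=\sqrt{D/N}\le N^{-1/4}$. ∎

## Appendix B: Proof of Proposition 2

We use Grothendieck factorization to discard a few rows and columns, as is done for random graphs in Ref. [22].

Fix $U$ and put $\psi=U\phi$. Let $W,W'$ be the isometries from the proof of Lemma 1 with $u=u'=\phi$. Then $WW^\dagger=G_k(\psi)$ and $W'W'^\dagger=hG_k(h\psi)h$. With $\Gamma_1$ from Eq. (4), define
$$
E=(1-J)(W^\dagger W'-\Gamma_1)(1-J).
$$
We have $\|E\|\le3/2$ and $\mathbb E\|E\|_\square\le4\delta'+8N^{-1/2}$.

Put $\theta=(2\|E\|_\square)^{1/2}$. Call a row or column of $E$ *bad* if its Grothendieck weight exceeds $\theta$. Bad rows and bad columns each have density at most $\theta$, and deleting them leaves a matrix of norm at most $\theta$. Let $\Pi_{\rm bad}$ be the sum of $\Pi_y$ over bad rows, and $\Pi'_{\rm bad}$ the sum of $\Pi'_y$ over bad columns.

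Next we compare the two levels. Write $z(y)$ for the first-register part of $y$, and let $\Pi_z,\psi_z$ be the projectors and unit vectors that define $G_{k'}(\psi)$. Define $V|y\rangle=D^{-1/2}\psi_{z(y)}$, so that $V^\dagger V=J$ and $VV^\dagger=G_{k'}(\psi)$. Set
$$
r_z=D^{-1/2}\sum_{y:z(y)=z}\psi_y-\psi_z,\qquad \nu=\sum_z\big(\|r_z\|^2+\|r'_z\|^2\big)\Pi_z,
$$
where $r'_z$ is defined in the same way from $\psi'_y$. Then $0\le\nu\le8$. The average of $\|r_z\|^2$ over $z$ is the squared distance between the flattenings of $\psi$ at levels $k$ and $k'$, and similarly for $r'_z$. Hence $\mathbb E\operatorname{tr}\nu/d\le8/N$ by Eq. (A3).

Let $\xi$ be any unit vector, and define $x,q\ge0$ by
$$
x^2=\xi^\dagger(1-VV^\dagger)\xi,\qquad q^2=\xi^\dagger\big(2-WW^\dagger-W'W'^\dagger+\nu+\Pi_{\rm bad}+\Pi'_{\rm bad}\big)\xi .
$$
Put $c=W^\dagger\xi$ and $c_\circ=(1-J)c$, and define $c',c'_\circ$ similarly from $W'$. The operator $WJ-V$ sends the normalized indicator of $z$ to $r_z$ and vanishes on the kernel of $J$. It follows that
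$$
\|\xi-Wc\|\le q,\qquad\|(WJ-V)c\|\le q,\qquad\|V^\dagger Wc_\circ\|=\|(V-WJ)^\dagger Wc_\circ\|\le q .
$$
Thus $(1-VV^\dagger)\xi$ is within $3q$ of $Wc_\circ$. In the same way it is within $3q$ of $W'c'_\circ$. Since $\|\Gamma_1\|\le1/2$,
$$
x^2\le|c_\circ^\dagger W^\dagger W'c'_\circ|+C(qx+q^2)\le\tfrac12x^2+|c^\dagger Ec'|+C(qx+q^2). \tag{B1}
$$
The restrictions $c_b,c'_b$ of $c,c'$ to the bad indices have norm at most $q$, and
$$
c^\dagger Ec'=(c-c_b)^\dagger E(c'-c'_b)+c_b^\dagger Ec'_\circ+c_\circ^\dagger Ec'_b-c_b^\dagger Ec'_b .
$$
So $|c^\dagger Ec'|\le\theta+C(qx+q^2)$, and Eq. (B1) yields $x^2\le C(q^2+\theta)$. As $\xi$ was arbitrary,
$$
1-G_{k'}^U\le C\big[H_U+H_{hU}+U^\dagger(\nu+\Pi_{\rm bad}+\Pi'_{\rm bad}+\theta)U\big]. \tag{B2}
$$

We take the right side as the new observable. The added terms have bounded norm, and each is diagonal in the basis of $U$ or of $hU$. This gives the parameters $CK$ and $CR$.

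Finally, for $A=\sum_ya_y\Pi_y$ with $0\le a_y\le8$, we have $\psi^\dagger A\psi\le2\operatorname{tr}A/d+16\|\psi-\tilde\psi\|^2$, and likewise for $\Pi'_y$. The added terms therefore contribute at most $C(\mathbb E\theta+1/N)$ to the expectation in Eq. (3). Since $\mathbb E\theta\le C(\delta'+N^{-1/2})^{1/2}$, the proof is complete. ∎

## Appendix C: Vectors with a large stabilizer 2-Rényi entropy

### 1. Comparison with a Gaussian vector

Bittel and Leone [23] showed that a large 2-SRE makes the Clifford orbit an approximate design in trace distance. We need a comparison that loses no dimension factor when the amplitudes are rescaled. Its first ingredient, Eq. (C1), is a weak form of their bound on generalized purities, which we prove for completeness.

Let $\gamma$ be a unit vector with $M_2(\gamma)\ge m$, and define the $k'$-qubit vector
$$
u=\sqrt d\,\big(\langle0|^{\otimes(n-k')}\otimes1\big)U\gamma .
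$$
Let $g$ be a standard complex Gaussian vector of the same dimension. Let $\mathcal Y$ be the set of $k'$-fold tensor products of the vectors $(1,\pm i)^\top$.

**Lemma 3.** *Suppose $t^2+1\le m/2$. Let $f$ be a form that is linear in $t$ vector arguments and antilinear in $t$ others, with $|f|\le B$ whenever all arguments lie in $\mathcal Y$. Then*
$$
|\mathbb Ef(u,\dots,u)-\mathbb Ef(g,\dots,g)|\le2^{t^2+1-m/2}B .
$$

*Proof.* Let $\zeta_{\mathcal T}$ be the Hilbert–Schmidt inner product of $r(\mathcal T)^{\otimes n}$ with $(\gamma\gamma^\dagger)^{\otimes t}$. It equals 1 for permutations. We claim that otherwise
$$
|\zeta_{\mathcal T}|\le2^{-m/2}. \tag{C1}
$$
The weight condition implies that $\mathcal T$ is a self-dual binary code. After reordering its $2t$ coordinates, it is the graph of a binary matrix $A$ with $A^\top A=AA^\top=1$. Every row of $A$ has odd weight. If all rows had weight 1, then $\mathcal T$ would be spanned by disjoint words of weight 2. By the weight condition, each such word has one entry in each original half, so $\mathcal T$ would be a permutation. Hence some row $i$ has weight $w\ge3$.

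Let $\hat A$ be the unitary on $t$ registers that acts on computational basis labels by $A$. Then $\zeta_{\mathcal T}$ is a matrix element of $\hat A$ between two product vectors with factors $\gamma$ or $\bar\gamma$. Since $A^{-1}=A^\top$, the map $P\mapsto\hat A^\dagger P\hat A$ sends $P_v$ on register $i$ to $\pm P_v^{\otimes w}$ on the support of row $i$. The reduced output state on register $i$ thus has a characteristic function of modulus $|\Xi_\gamma|^w$. Its fidelity with $\gamma$ or $\bar\gamma$ bounds $|\zeta_{\mathcal T}|^2$, so
$$
|\zeta_{\mathcal T}|^2\le\frac1d\sum_v|\Xi_\gamma(v)|^{w+1}\le2^{-m}.
$$
This proves Eq. (C1).

Now write $\mathbb E(U\gamma\gamma^\dagger U^\dagger)^{\otimes t}=d^{-t}\sum_{\mathcal T}c_{\mathcal T}r(\mathcal T)^{\otimes n}$. The Gram matrix divided by $d^t$ has unit diagonal and off-diagonal entries at most $1/d$, and it maps $(c_{\mathcal T})$ to $(\zeta_{\mathcal T})$. As $d\ge2^m$, we get $|c_{\mathcal T}-\zeta_{\mathcal T}|\le2^{t^2+1}/d\le2^{-m/2}$. Projecting the first register onto zero gives
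$$
\mathbb E(uu^\dagger)^{\otimes t}=\sum_{\mathcal T}c_{\mathcal T}\,r(\mathcal T)^{\otimes k'} .
$$
By Wick's formula, $\mathbb E(gg^\dagger)^{\otimes t}$ is the sum of the permutations. Each coefficient in the difference therefore has modulus at most $2^{1-m/2}$.

By self-duality, the indicator of $\mathcal T$ is the average of the characters $x\mapsto(-1)^{a\cdot x}$ over $a\in\mathcal T$. So $r(\mathcal T)$ is an average of tensor products of rank-one matrices built from the vectors $(1,\pm1)^\top$. It is also invariant under conjugation by $\operatorname{diag}(1,i)^{\otimes t}$. Hence $r(\mathcal T)^{\otimes k'}$ is an average of operators $\bigotimes_{j=1}^t\chi_j\chi_j'^\dagger$ with $\chi_j,\chi'_j\in\mathcal Y$. Its contraction with $f$ has modulus at most $B$, and summing over $\Sigma_t$ proves the lemma. ∎

### 2. Long steps

**Lemma 4.** *Suppose $\gamma$ is a unit vector with $M_2(\gamma)\ge m\ge8k'$, and either*

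(i) $k'\le\frac14\log m$, *or*

(ii) $k'\le\min\{km^{1/4},N^{1/8}\}$.

*Then $\gamma\gamma^\dagger$ is $(0,o(1))$-small.*

*Proof.* We may assume that $k$, and hence $m$, is large. The matrix $\Gamma^\circ(U\gamma\gamma^\dagger U^\dagger)$ is block diagonal in the first register. Its cut norm is the average of the cut norms of its $D\times D$ blocks, each normalized by $D$. Every block is distributed as $\Theta(u,u)$, where
$$
\Theta(u,u')=(1-J)\Big[\frac1N\sum_{j=1}^N\operatorname{diag}(\bar u_j)\,h\operatorname{diag}(hu'_j)\Big](1-J).
$$
Here $u_j\in\mathbb C^D$ is the part of $u$ on which the last register equals $j$. For $\chi\in\mathcal Y$, all entries of $\chi_j$ and $h\chi_j$ have modulus 1. Hence $\|\Theta(\chi,\chi')\|\le1$ on $\mathcal Y$.

We first treat Gaussian arguments. The bracket has expectation $J$ at $u=u'=g$, so $\mathbb E\Theta(g,g)=0$. For an independent copy $g'$ and $g_\pm=(g\pm g')/\sqrt2$,
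$$
\Theta(g,g)-\Theta(g',g')=\Theta(g_+,g_-)+\Theta(g_-,g_+).
$$
By Jensen's inequality, the $L^{2p}$ norm of any seminorm of $\Theta(g,g)$ is at most twice the corresponding quantity for $(1-J)Z(1-J)$, where
$$
Z=\frac1N\sum_j\operatorname{diag}(g_j)\,h\operatorname{diag}(g'_j).
$$

In case (i), take
$$
f=\sum_{s,s'\in\{\pm1\}^D}|s^\top\Theta s'/D|^{2D}.
$$
Separating real and imaginary parts of the test vectors gives $\|\Theta\|_\square\le4f^{1/2D}$. Given $g'$, the variable $s^\top(1-J)Z(1-J)s'/D$ is Gaussian with standard deviation at most $4\|g'\|/(ND)$. Its $L^{2D}$ norm is thus at most $C\sqrt D\sqrt{ND}/(ND)=C/\sqrt N$.

Give each factor $\Theta$ in $f$ its own arguments, and apply Lemma 3 with $t=2D\le2m^{1/4}$ and $B=4^D$. We obtain
$$
\mathbb E\|\Theta(u,u)\|_\square\le CN^{-1/2}+C\,2^{(t^2+1-m/2)/t}=o(1).
$$

In case (ii), take $f=\operatorname{tr}(\Theta^\dagger\Theta)^p$ with $p=\lceil8k'/k\rceil$. Given $g'$, the matrix $Z$ is a Gaussian series, and both variances in Eq. (A1) are at most $\|g'\|_\infty^2/N$. The $L^{2p}$ norm of $\|g'\|_\infty$ is at most $C\sqrt{p+k'}$, so
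$$
(\mathbb E\|Z\|^{2p})^{1/2p}\le C(p+k')/\sqrt N .
$$
Apply Lemma 3 with $t=2p\le18m^{1/4}$ and $B=D\le2^{m/8}$. Since $D^{1/2p}\le N^{1/16}$ and $p+k'\le10N^{1/8}$,
$$
\mathbb E\|\Theta(u,u)\|\le CN^{-5/16}+2^{(t^2+1-3m/8)/t}=o(1).\qquad∎
$$

## Appendix D: Operators with stabilizer structure

In this appendix we keep the operator fixed and let $U$ act on the measurements instead. Let $I_0$ be the space of labels of $Z$-type operators on the first register. Let $I$ and $I'$ be its extensions by the $Z$-type and $X$-type operators on the middle register. All three are moved by a common uniformly random symplectic map. The operators $\hat s$ and $\hat s'$ in Eq. (A2) are spanned by Pauli operators with labels in $I$ and $I'$, respectively. We have
$$
|I_0|=d2^{-k'},\qquad|I|=|I'|=d/N,\qquad|I+I'|=d2^{k'}/N^2 .
$$
If subspaces $A,A'$ are moved by this map and $v,v'$ are distinct and nonzero, Witt's theorem gives
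$$
\Pr[v\in A]\le|A|/d^2,\qquad\Pr[v\in A,\ v'\in A']\le4|A||A'|/d^4. \tag{D1}
$$

### 1. A stabilizer state paired with a spread-out vector

**Lemma 5.** *Suppose $\|\beta\|\le1$ and every squared amplitude of $\beta$ in $\mathcal B_L$ is at most $\tau$. Then $x\beta^\dagger$ is $(0,C(\tau+1/N)^{1/4})$-small for every $x\in\mathcal B_L$.*

*Proof.* The subspace $A=L\cap I'^\perp$ has at least $N$ elements. Let $\Pi=|A|^{-1}\sum_{v\in A}\pm P_v$ be the code projector whose signs are chosen so that $\Pi x=x$. It commutes with $\hat s'$. For $\|s\|_\infty,\|s'\|_\infty\le1$, we therefore have $|\beta^\dagger\hat s^\dagger\hat s'x|\le\|\Pi\hat s\beta\|$.

For each $v$, the operator $\hat s^\dagger P_v\hat s$ equals $P_v$ times a contraction spanned by $\{P_a:a\in I\}$. The Pauli coefficients of a contraction have squared sum at most 1. Two applications of the Cauchy–Schwarz inequality give
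$$
\|\Pi\hat s\beta\|^4\le\frac1N+\frac1N\sum_{0\ne v\in A}\ \sum_{a\in I}\Xi_\beta(v+a)^2 .
$$
The right side does not depend on $s$, and we bound its expectation using Eq. (D1). The terms with $a=0$ contribute at most $\tau$, since $\sum_{v\in L}\Xi_\beta(v)^2\le d\tau$. The terms with $a=v$ contribute at most $1/N^2$. The rest contribute at most $4/N$, since $\sum_v\Xi_\beta(v)^2\le d$. Equation (A2) and Jensen's inequality finish the proof. ∎

### 2. Characteristic functions supported on few cosets

Define $\operatorname{dist}(L,L')=n-\dim(L\cap L')$. For a given step, call two Lagrangian subspaces, or their indices, *near* if their distance is at most $k/2$. Call them *far* if it is at least $k'$, and *intermediate* otherwise.

**Lemma 6.** *Suppose $O=\sum_{i=1}^rO_i$, where $|\Xi_{O_i}|\le w_i$ and $\sum_iw_i\le1$. Suppose $\Xi_{O_i}$ is supported on a nonempty union $\Lambda_i$ of cosets of a Lagrangian subspace $L_i$, with $\ell\le N^{1/8}$ cosets in total. Each of the following holds except with probability $CN^{-1/4}$.*

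(a) *If $r=1$, then $\|\Gamma^\circ(UOU^\dagger)\|\le w_1$.*

(b) *Suppose $|\Xi_O(v)|\le\kappa$ for all but at most $d2^{-k'}$ labels $v$. Suppose also that, for each $i$, the weights $w_j$ of the indices $j$ intermediate to $i$ sum to at most $\kappa$. Then $\|\Gamma^\circ(UOU^\dagger)\|\le2\sqrt{2\kappa}$.*

*Proof.* We may assume that $N$ is large.

*Reduction to a graph.* Work in the symplectic quotient $I_0^\perp/I_0$, which has $\bar d^{\,2}$ elements with $\bar d=2^{k'}$. The subspaces $\bar I=I/I_0$ and $\bar I'=I'/I_0$ have size $D$ and are in perfect pairing. The image $\bar L_i$ of $L_i\cap I_0^\perp$ is Lagrangian. Each coset of $L_i$ either misses $I_0^\perp$ or gives a coset of $\bar L_i$.

Form a bipartite graph on the nonzero elements of $\bar I$ and $\bar I'$. Join $a$ to $a'$ if the $I_0$-coset $a+a'$ meets some $\Lambda_i$, and say that this edge *carries* $i$. Give it the weight
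$$
\omega(a,a')=\sum_{v\in a+a'}|\Xi_O(v)| .
$$
After a Fourier transform on the middle register, block $z$ of $\Gamma^\circ(UOU^\dagger)$ has entries
$$
2^{n-k'}\operatorname{tr}\big[(|z\rangle\langle z|\otimes Z^aX^{a'}\otimes1)UOU^\dagger\big],\qquad a,a'\ne0,
$$
and its other entries vanish. Expanding $|z\rangle\langle z|$ in Pauli operators bounds their moduli by $\omega(a,a')$. It thus suffices to bound $\|\omega\|$.

*Four likely events.* Put $\Lambda=\bigcup_i\Lambda_i$. All estimates below use Eq. (D1).

1. For near $i,j$, including $i=j$, the set $\Lambda_i+\Lambda_j$ contains no nonzero element of $I$ or $I'$. These sets have at most $\ell^2d\sqrt N$ elements in total, so this fails with probability at most $2\ell^2/\sqrt N$.

2. Each edge contains only one element of $\Lambda$. A violation gives distinct nonzero $v,v'\in\Lambda$ with $v\in I+I'$ and $v+v'\in I_0$. This has probability at most $4\ell^2/N^2$.

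3. In case (b), no nonzero $v\in I+I'$ has $|\Xi_O(v)|>\kappa$. This fails with probability at most $1/N^2$.

4. For far $i,j$, we have $|\bar L_i\cap\bar L_j|\le\sqrt N$. A nonzero common element comes from nonzero $v\in L_i\cap I_0^\perp$ and $v'\in L_j$ with $v+v'\in I_0$. The expected number of such pairs is at most 1 for $v=v'$ and at most 4 for $v\ne v'$. By Markov's inequality, this fails with probability at most $6\ell^2/\sqrt N$.

By event 1, two distinct edges at a vertex never carry near indices. In particular, each index occurs on at most one edge at each vertex. Together with event 2, this bounds all row and column sums of $\omega$ by $\sum_iw_i$, which proves (a). Event 1 also gives $\bar L_i\cap\bar I=\bar L_i\cap\bar I'=0$, because $L_i\subseteq\Lambda_i+\Lambda_i$.

*Far walks.* A *far walk* is a walk $u_0,u_1,\dots$ whose successive edges carry indices $i_1,i_2,\dots$ with $i_j$ far from $i_{j+1}$. Vertices and edges may repeat. We show that an infinite far walk is unlikely to exist.

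Condition on a value of $I_0$ for which event 4 holds. The pair $(\bar I,\bar I')$ is still moved by a uniformly random symplectic map of the quotient.

Fix linearly independent vectors $u_0,\dots,u_j$, assigned alternately to the two sides. Suppose $e$ of the earlier vectors are assigned to the same side as $u_j$. Given that all earlier vectors lie on their assigned sides,
$$
\Pr[u_j\text{ lies on its assigned side}]\le\frac{2^{e+1}}{\bar dN}, \tag{D2}
$$
and the probability is zero unless $u_j$ is orthogonal to those $e$ vectors.

To prove Eq. (D2), move the vectors instead of the subspaces, and condition on the images of the earlier vectors. By Witt's theorem, the image of $u_j$ is uniform among the vectors outside their span that have the prescribed symplectic products with them. There are $\bar d^{\,2}2^{-j}$ vectors with these products. This set is invariant under adding labels of the last register, whereas the span lies in $\bar I+\bar I'$. So at least half of the set is outside the span. By the perfect pairing, at most $D2^{-(j-e)}$ of its elements lie on the assigned side. Taking the ratio gives Eq. (D2).

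In an infinite far walk, let $u_t$ be the first vertex that depends linearly on its predecessors. Then $t\ge2$. Since $\bar I\cap\bar I'=0$, the vertex $u_t$ is a sum of vertices among $u_0,\dots,u_{t-2}$. Fix $t$, the starting side, this sum, and the $t$ cosets used by the edges. For each $t$ there are at most $2(2\ell)^t$ such choices.

We bound the expected number of matching sequences $u_0,\dots,u_{t-1}$. By event 1, we need only count sequences in which the span of the vertices on each side meets every $\bar L_i$ trivially.

- The choice of $u_0$ contributes a factor of at most $\bar d^{\,2}\cdot2/(\bar dN)=2\bar d/N$.
- For $1\le j\le t-2$, the vertex $u_j$ lies in a known coset of $\bar L_{i_j}$. The $e$ orthogonality conditions are independent on this coset, because $\bar L_{i_j}^\perp=\bar L_{i_j}$. There are thus $\bar d2^{-e}$ candidates, and the factor is at most $2/N$.
- The vertex $u_{t-1}$ is adjacent to $u_{t-2}$ and $u_t$, both of which are now known. It lies in the intersection of two cosets with far indices, so there are at most $\sqrt N$ candidates. The factor is at most $2^t\sqrt N/(\bar dN)$.

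The product of these factors is at most $\sqrt N(4/N)^t$. Hence the probability that events 1 and 4 hold and an infinite far walk exists is at most
$$
2\sqrt N\sum_{t\ge2}(8\ell/N)^t\le C/N .
$$

*The norm bound.* Assume that events 1–4 hold and that there is no infinite far walk. Then every nonempty induced subgraph has a vertex that is isolated, or that has an incident index $i$ from which no incident index is far. Otherwise a far walk could be continued forever.

Remove such vertices one at a time, directing their remaining edges outward. At a removed vertex, the edge carrying $i$ has weight at most $\kappa$ by events 2 and 3. The other outgoing edges carry only indices intermediate to $i$, by event 1, so their total weight is at most $\kappa$.

The directed adjacency matrix thus has row sums at most $2\kappa$ and column sums at most 1. Its norm is at most $\sqrt{2\kappa}$ by the Schur test. Adding its transpose gives $\|\omega\|\le2\sqrt{2\kappa}$, which proves (b). ∎

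## Appendix E: Proof of Theorem 2

### 1. Decomposition of the target

Greedy decompositions into stabilizer states appear in Ref. [24]. Here we remove whole sets of basis vectors, with a weak penalty on their size, in order to control the cross terms. Define
$$
\sigma(\beta)=\max_L\ \max_{\emptyset\ne S\subseteq\mathcal B_L}\frac{\|Q_S\beta\|^2}{|S|^\eta}.
$$
Start with $\beta_0=\phi$. While $\beta_{i-1}\ne0$, let $(L_i,S_i)$ attain $\sigma_i=\sigma(\beta_{i-1})$, and put
$$
\alpha_i=Q_{S_i}\beta_{i-1},\qquad\beta_i=\beta_{i-1}-\alpha_i,\qquad w_i=\|\alpha_i\|^2,\qquad m_i=\max_{j\le i}\log(1/\sigma_j).
$$
Since $\|\beta_i\|^2=\|\beta_{i-1}\|^2-w_i$, we have $\sum_iw_i\le1$. For $m>0$, let $r(m)$ be the number of indices with $m_i\le m$, and put $\gamma_m=\beta_{r(m)}$.

**Lemma 7.** *The decomposition has the following properties.*

(a) *We have $r(m)\le2^m$ and $\sigma(\gamma_m)<2^{-m}$. Moreover, $|S_i|\le2^{m/\eta}$ for $i\le r(m)$.*

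(b) *If $\beta$ is the restriction of $\beta_i$ to any subset of $\mathcal B_{L_i}$, then $|\beta^\dagger P_v\alpha_i|\le\sqrt\eta\,w_i$ for all $v$.*

(c) *If $m<m'$, then $\|\gamma_m-\gamma_{m'}\|^2\le3\sum_{m<m_i\le m'}w_i$.*

*Proof.* For $i\le r(m)$ we have $w_i=\sigma_i|S_i|^\eta\ge2^{-m}|S_i|^\eta$. Together with the definition of $r(m)$, this gives (a).

The operator $P_v$ permutes $\mathcal B_{L_i}$ up to phases, so $P_v\alpha_i$ is supported on a set $S'$ of size $|S_i|$. The maximality of $S_i$ gives
$$
w_i+\|Q_{S'}\beta_i\|^2=\|Q_{S_i\cup S'}\beta_{i-1}\|^2\le2^\eta w_i\le(1+\eta)w_i .
$$
This proves (b).

For (c) we follow Jones's argument for projection pursuit [25]. If $m_i\le m'$, then $\sigma(\gamma_{m'})\le\sigma_i$, and so $|\alpha_i^\dagger\gamma_{m'}|\le w_i$. Insert this bound in the identity
$$
\|\gamma_m-\gamma_{m'}\|^2=\|\gamma_m\|^2-\|\gamma_{m'}\|^2-2\operatorname{Re}\sum_{m<m_i\le m'}\alpha_i^\dagger\gamma_{m'}.\qquad∎
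$$

Let $\mu$ be the measure on $[0,\infty)$ that places mass $w_i$ at each $m_i$ and mass $w_iw_j$ at each $\operatorname{dist}(L_i,L_j)$. Its total mass is at most 2.

### 2. Crossing a range of small measure

Fix an integer $b\ge\max\{1000/\eta,\ 9C_0+40\}$.

**Lemma 8.** *Suppose $k_-<k_+$ are integers, with $k_-$ above a sufficiently large absolute constant, such that*
$$
bk_+\le\Delta,\qquad\mu\big((k_-/b,\ bk_+]\big)\le\eta^2. \tag{E1}
$$
*Then $k_-$ and $k_+$ are joined by at most six steps, for each of which $\Phi$ is $(1/2,o(1))$-small.*

*Proof.* Put $m=8k_+$. Starting at $k_-$, raise the level to $\lfloor\frac14\log m\rfloor$ and then to $\lfloor m^{1/40}\rfloor$. After that, multiply it by $\lfloor m^{1/4}\rfloor$ four times. Omit any move that does not increase the level, and cap all levels at $k_+$. For large $m$ this sequence ends at $k_+$. The first move satisfies condition (i) of Lemma 4, and the other five satisfy condition (ii).

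Fix one of these steps $(k,k')$. Put $r=r(k_-/b)$ and $\gamma=\gamma_{bk_+}$. By Lemma 7(a), both $r$ and all $|S_i|$ with $i\le r$ are at most $N^{1/1000}$. Telescoping gives
$$
\Phi=\gamma\gamma^\dagger+(\beta_r\beta_r^\dagger-\gamma\gamma^\dagger)+\sum_{i\le r}(\alpha_i\beta_i^\dagger+\beta_i\alpha_i^\dagger)+\sum_{i\le r}\alpha_i\alpha_i^\dagger. \tag{E2}
$$
We treat the four terms in order.

*First term.* If $\|\gamma\|\le\eta$, apply Lemma 1. Otherwise every squared stabilizer overlap of $\gamma/\|\gamma\|$ is below $2^{-bk_+}/\eta^2$. The inverse theorem then gives $M_2(\gamma/\|\gamma\|)\ge8k_+$, and Lemma 4 applies. In both cases $\gamma\gamma^\dagger$ is $(\eta^2,o(1))$-small. In both cases we also have
$$
\#\{v:|\Xi_\gamma(v)|>\eta\}\le d\,2^{-8k_+}/\eta^4. \tag{E3}
$$

*Second term.* Lemma 7(c) and Eq. (E1) give $\|\beta_r-\gamma\|\le2\eta$. The second term equals $(\beta_r-\gamma)\beta_r^\dagger+\gamma(\beta_r-\gamma)^\dagger$. It therefore has trace norm at most $4\eta$, and it is $(4\eta,o(1))$-small by Lemma 1.

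*Third term.* Put $\tau=N^{-1/10}$. Split $\beta_i=\beta_i'+\beta_i''$, where $\beta_i'$ retains the coordinates in $\mathcal B_{L_i}$ with squared modulus above $\tau$.

The characteristic function of $\alpha_i\beta_i'^\dagger$ is supported on at most $|S_i|/\tau\le N^{1/8}$ cosets of $L_i$. By Lemmas 7(b) and 6(a), this operator is $(\sqrt\eta\,w_i,CN^{-1/4})$-small. Expanding $\alpha_i$ in $\mathcal B_{L_i}$ and using Lemma 5 shows that $\alpha_i\beta_i''^\dagger$ is $(0,C|S_i|^{1/2}N^{-1/40})$-small. After summing over $i\le r$ and adding adjoints, the third term is $(2\sqrt\eta,o(1))$-small.

*Fourth term.* Discard each $i$ whose intermediate indices have total weight above $\eta$. Intermediate distances lie in the interval in Eq. (E1), so the discarded indices have total weight at most $\eta$. Their contribution is $(\eta,o(1))$-small by Lemma 1.

Let $O$ be the sum of the remaining operators $\alpha_i\alpha_i^\dagger$. Their characteristic functions are bounded by $w_i$ and occupy $\ell\le\sum_{i\le r}|S_i|^2\le N^{1/8}$ cosets. Equation (E2) and Lemma 7(b) give
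$$
|\Xi_O(v)|\le|\Xi_\phi(v)|+|\Xi_\gamma(v)|+2\sqrt\eta+5\eta. \tag{E4}
$$

It remains to control $\Xi_\phi$ on a coset of a Lagrangian subspace $L$. Let $S\subseteq\mathcal B_L$ be the set on which the squared amplitudes of $\phi$ exceed $2^{1-\Delta}$. Since $|S|<2^{\Delta-1}$, the definition of $\Delta$ gives $\|Q_S\phi\|<\eta$. By Parseval's identity, $\phi^\dagger P_v(1-Q_S)\phi$ has mean square at most $2^{1-\Delta}$ on the coset. Hence at most $d2^{1-\Delta}/\eta^2$ elements of the coset have $|\Xi_\phi(v)|>2\eta$.

Combine this count over the $\ell$ cosets with Eqs. (E3) and (E4). As $\Delta\ge bk'$ and $k$ is large, we get $|\Xi_O(v)|\le3\sqrt\eta$ for all but at most $d2^{-k'}$ labels. Lemma 6(b) with $\kappa=3\sqrt\eta$ now shows that $O$ is $(0.16,o(1))$-small.

The first parameters of all the terms sum to less than $1/2$. ∎

### 3. Main proof

*Proof of Theorem 2.* We proceed in rounds, stopping as soon as the level is at least $\min\{n,2\Delta\}$. Suppose a round starts at level $k_-$. Let $k_+\ge k_-$ be the largest integer satisfying Eq. (E1), or put $k_+=k_-$ if there is none. By Lemma 8, we reach $k_+$ in at most six steps. By Lemma 2, a further $O(\log b)$ steps bring us to $\min\{n,b^2(k_++1)\}$, where the round ends.

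If $b(k_++1)>\Delta$, the process stops by the end of this round. Otherwise the choice of $k_+$ implies
$$
\mu\big((k_-/b,\ b(k_++1)]\big)>\eta^2 .
$$
These intervals are disjoint for different rounds, and $\mu$ has total mass at most 2. So there are at most $2/\eta^2+1$ rounds, and the number of steps is bounded by an absolute constant. Every step starts at a level of at least $k_0$, so all the $o(1)$ terms are bounded by one function $\delta(k_0)$ that tends to zero. ∎

## Appendix F: Proofs of Theorem 1, Corollary 1, and Proposition 1

### 1. An auxiliary lemma

The next lemma is a version of Gross's golfing scheme [6], built from truncated shadow estimators.

**Lemma 9.** *Suppose $u$ is a unit vector on $k\ge1$ qubits and $e\perp u$. From $256j$ independent uniformly random Clifford circuits, one can construct an observable $Y$, measurable with these circuits at cost $128\|e\|$, such that*
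$$
u^\dagger Yu=0,\qquad\mathbb E\|Yu-e\|^2\le2^{-j}\|e\|^2 .
$$

*Proof.* We describe one round with $\|e\|=1$. Let $N=2^k$ and $O=eu^\dagger+ue^\dagger$, and put
$$
O_U=(N+1)\sum_x\langle x|UOU^\dagger|x\rangle\,U^\dagger|x\rangle\langle x|U .
$$
The 3-design property gives
$$
\mathbb EO_U=O,\qquad \mathbb EO_U^2=\frac{N+1}{N+2}(\operatorname{tr}O^2+2O^2)\le4 .
$$
Set to zero all eigenvalues of $O_U$ with modulus above 32. The removed part lies between $-O_U^2/32$ and $O_U^2/32$, so the mean changes by at most $1/8$ in norm. The average $\bar O$ of 256 independent truncated copies satisfies
$$
\mathbb E\|\bar Ou-e\|^2\le\frac1{64}+\frac4{256}=\frac1{32}.
$$

The observable $\bar O-u^\dagger\bar Ou$ has cost at most 64 and zero expectation in $u$. It leaves a residual orthogonal to $u$, whose norm is at most $1/2$ with probability at least $7/8$. Keep the observable in that event, and use zero otherwise.

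Repeat on the residual for $j$ rounds in total, rescaling each time. Each round multiplies the expected squared residual by at most $1/4+1/8<1/2$. The costs of the retained observables form a geometric series with sum at most $128\|e\|$. ∎

### 2. Main proofs

*Proof of Theorem 1.* Let $k_0$ be a large absolute constant, to be fixed below. In this proof $o(1)$ refers to $k_0\to\infty$, uniformly in $n$ and $\phi$. If $n\le k_0$, take $H=\Phi^\perp$ and expand it in Pauli operators.

Otherwise, start at level $k_0$ with parameters $(4^{k_0},1,0)$ and apply Theorem 2 and Proposition 2. We reach a level $k\ge\max\{k_0,\min\{n,2\Delta\}\}$ with parameters $(C4^{k_0},C,o(1))$. The norm bound does not depend on $k_0$, and $H_U\ge0$, so
$$
\mathbb E\|H_U\phi\|^2\le C\,\mathbb E\,\phi^\dagger H_U\phi=o(1). \tag{F1}
$$
We first construct an observable $H_0$, whose circuit count and cost are bounded in terms of $k_0$ alone, such that
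$$
\Phi^\perp H_0\Phi^\perp\ge2\Phi^\perp,\qquad\|H_0\phi\|\le1/129. \tag{F2}
$$
If $k=n$, take $H_0=2H_U$ for a suitable $U$. We may thus assume $2\Delta\le k<n$.

*The sparse test.* Let $Q=Q_S$ with $S$ as in Eq. (5), and put
$$
a=\phi^\dagger Q\phi\ge\eta^2,\qquad e=\Phi^\perp Q\phi,\qquad Q_\perp=\Phi^\perp Q\Phi^\perp .
$$
Write $G=G_k^U$, $\Pi_y^U=U^\dagger\Pi_yU$, $N=2^k$, and $T=d/N$. Call $y$ *bad* if $T\|\Pi_y^U\phi\|^2<1/4$ or $T\|\Pi_y^Ue\|^2>4$. Let $\Pi_{\rm bad}$ be the sum of the bad projectors $\Pi_y^U$, and put $G'=G(1-\Pi_{\rm bad})$.

Apply Eq. (A3) to $\phi$ and to $e$. It shows that the bad indices have expected density $O(1/N)$, and hence that
$$
\mathbb E\big(\|\Pi_{\rm bad}\phi\|^2+\|\Pi_{\rm bad}e\|^2\big)=O(1/N). \tag{F3}
$$
Moreover, $G'\le4T\sum_y\Pi_y^U\Phi\Pi_y^U$. The 2-design property therefore gives
$$
\Phi^\perp(\mathbb EG')\Phi^\perp\le\frac{4T(d-N)}{d^2-1}\Phi^\perp\le\frac4N\Phi^\perp .
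$$
Since $\operatorname{tr}Q_\perp\le2^\Delta\le\sqrt N$, it follows that
$$
\mathbb E\|G'e\|^2\le4/N,\qquad\mathbb E\|G'Q_\perp G'\|\le4/\sqrt N. \tag{F4}
$$

In every block $y$ that is not bad, apply Lemma 9 with $j=k_0$ to the unit vector along $\Pi_y^U\phi$ and the vector $(1-G)\Pi_y^Ue/\|\Pi_y^U\phi\|$. The second vector has norm at most 4. Use the same random $k$-qubit circuits in all blocks, and let $Y$ be the direct sum of the resulting observables, with zero on the bad blocks.

Composing these circuits with $U$ shows that $Y$ is measurable with $256k_0$ circuits at cost $Ck_0$. We also have $\|Y\|\le512$ and $G'YG'=0$. The vector being approximated by $Y\phi$ is $e-\Pi_{\rm bad}e-G'e$, so Eqs. (F3) and (F4) give
$$
\mathbb E\|Y\phi-e\|^2=o(1). \tag{F5}
$$

Now define
$$
H_0=C_1(H_U+\Pi_{\rm bad})+\frac4a(a-Q+Y).
$$
Let $\xi\perp\phi$ be a unit vector and put $x=\|(1-G')\xi\|$. Since $H_U+\Pi_{\rm bad}\ge1-G'$,
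$$
\xi^\dagger H_0\xi\ge C_1x^2+4-\frac8a\big(\|G'Q_\perp G'\|+x^2+512x\big).
$$
For a sufficiently large $C_1$, depending only on $\eta$, this is at least 2 whenever $\|G'Q_\perp G'\|\le\eta^2/8$. By Eq. (F4), that event has probability $1-o(1)$. In addition,
$$
H_0\phi=C_1(H_U+\Pi_{\rm bad})\phi+\frac4a(Y\phi-e)
$$
has expected squared norm $o(1)$, by Eqs. (F1), (F3), and (F5). We can now fix an absolute constant $k_0$ for which Eq. (F2) holds with positive probability, and fix circuits for which it does.

*Reducing the error.* Apply Lemma 9 on all $n$ qubits, with $u=\phi$, the vector $e_0=\Phi^\perp H_0\phi$, and $j=\lceil2\log(1/\varepsilon)\rceil$. Fix an outcome $Y_0$ with $\|Y_0\phi-e_0\|\le\varepsilon$, and set
$$
H=H_0-\phi^\dagger H_0\phi-Y_0 .
$$
This observable uses $O(\log(1/\varepsilon))$ circuits and has bounded cost. Since $\|H-H_0\|\le129\|H_0\phi\|\le1$,
$$
\Phi^\perp\le\Phi^\perp H\Phi^\perp\le C\Phi^\perp .
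$$
Finally, $\phi^\dagger H\phi=0$ and $\|H\phi\|\le\varepsilon$, so $\|H-\Phi^\perp H\Phi^\perp\|\le\varepsilon$. This proves Eq. (2). ∎

*Proof of Corollary 1.* Apply Theorem 1 with error $\varepsilon/4$. Infidelity at least $\varepsilon$ gives $\operatorname{tr}(H\rho)\ge3\varepsilon/4$, while infidelity at most $\varepsilon/(4C)$ gives $\operatorname{tr}(H\rho)\le\varepsilon/2$. The estimator described after Eq. (1) is bounded by $C$. By Hoeffding's inequality, its mean over $O(\varepsilon^{-2}\log(1/\delta))$ runs separates the two cases with probability at least $1-\delta$. ∎

*Proof of Proposition 1.* Let $L$ be the Lagrangian subspace of $\phi$, and let $L_1,\dots,L_K$ be those measured by the circuits. In either random model,
$$
\mathbb E\dim(L\cap L_i)\le\mathbb E|L\cap L_i|-1=\frac{d-1}{d+1}<1 .
$$
By Markov's inequality, the intersections $L\cap L_i$ span a proper subspace of $L$ with probability greater than $1-K/n$. In that event, another vector of $\mathcal B_L$ has the same eigenvalues as $\phi$ on this subspace. The characteristic functions of both vectors vanish outside $L$, so they agree on every $L_i$. The two outcome distributions therefore coincide for every circuit. ∎
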